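# A Trichotomy for Updating Horn Views over Indefinite Databases with Universal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies all Horn (Datalog) views by how hard they are to update over databases with a single null value. The measure is data complexity, in the worst case over fixed sets of universal integrity constraints. The constraints may use $=$, $\le$, and base predicates that the view does not mention. Deciding whether a request has a repair without new symbols is NP-complete if the view is equivalent to a non-recursive one with no joins on hidden variables. It is $\Sigma_2^P$-complete for every other view equivalent to a non-recursive one, and undecidable for *every* remaining view.

The last case rests on a general property of Datalog: on the minimal databases satisfying a Datalog query, Datalog with inequality expresses all of least fixed-point logic. Consequently, containment of a fixed Datalog query in Datalog queries with inequality is decidable exactly when the fixed query is bounded. Negation destroys this gap. Over finite worlds, every recursively enumerable Turing degree is the worst-case degree of repair existence for some non-recursive view with negation and one output predicate.

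## 1 Introduction

A user who sees a database through a view must also change it through that view. The system has to find a change to the stored relations that has the requested effect and respects the integrity constraints. The request usually leaves some values undetermined, and SQL offers one null value, $\bot$, to stand for them. How well this works depends on the view.

*Example 1.* Consider three views over a binary relation $r$:

$$
\begin{array}{ll}
P_1: & p(X)\leftarrow r(X,Y)\\
P_2: & p(X)\leftarrow r(X,Y),r(Y,Z)\\
P_3: & t(X,Y)\leftarrow r(X,Y);\qquad t(X,Z)\leftarrow t(X,Y),r(Y,Z).
\end{array}
$$

To make $p(1)$ true in $P_1$, it suffices to insert $r(1,\bot)$. For $P_2$, inserting $r(1,\bot)$ and $r(\bot,\bot)$ does not suffice, because nothing links the nulls. For $P_3$ there is a further difficulty. To guarantee that $t(1,2)$ is false in a database containing $r(\bot,\bot)$, one must exclude paths of every length through elements that the database does not name. □

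Caroprese, Trubitsyna, Truszczyński and Zumpano [3] gave a possible-world semantics for such updates. They called a repair *relevant* if it introduces no new symbols. For acyclic Horn views, they showed that the existence of a repair is in NP and that of a relevant repair is in $\Sigma_2^P$, and they built views attaining these bounds. They asked for extensions to arbitrary Horn views and then to stratified ones. They also expected their co-NP bound for testing the falsity of a derived fact to survive recursion.

Behind these questions lies a more basic one: which views can be updated automatically, and at what cost? We answer it for every individual Horn view, taking the worst case over the constraints allowed in [3]. The three behaviors in Example 1 turn out to be the only ones. In particular, acyclicity is necessary up to equivalence. If the recursion of a view cannot be eliminated, then a fixed set of constraints makes updating it undecidable, whether or not the view is linear, monadic or guarded.

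Undecidability for *some* recursive program is unsurprising, since one can design a program to encode an undecidable problem [15, 18]. Here the program is given, and we know only that its recursion is essential. We overcome this by using minimality. Let $A$ be a minimal set of facts from which the view derives a fact $q$. A subset of $A$ yields $q$ exactly when it is all of $A$. Running the view on subsets of $A$ therefore tests whether *all* facts have a property. This supplies negation and universal quantification to a language that has neither.

The contributions are the following. After setting out the framework (Sections 2 and 3), we show that Datalog with inequality expresses least fixed-point logic on the minimal worlds of any Datalog query, and we derive a new characterization of boundedness (Section 4). We then prove the trichotomy, identify the Horn views that never need new constants, and show that views with negation realize every recursively enumerable degree (Section 5). All proofs appear in the appendix.

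## 2 Indefinite Deductive Databases

We use the framework of [3], with finite worlds. The constants are $\bot,1,2,\ldots$, and $[n]=\{1,\ldots,n\}$. Predicates are *base* or *derived*. A *fact* is a ground atom, and it is *definite* if it does not contain $\bot$. We write $a\preceq b$ if $b$ results from $a$ by replacing some (possibly no) occurrences of $\bot$ with integers.

A *world* is a finite set $W$ of definite base facts. For a base fact $a$, we write $W\models a$ if $a\preceq b$ for some $b\in W$.

**Definition 1.** A *database* is a pair $\mathcal I=\langle D,E\rangle$ of finite sets of base facts. A world $W$ is a *possible world* of $\mathcal I$ if

1. $W\models a$ for every $a\in D$, and
2. every $b\in W$ either belongs to $D$, or satisfies $a\preceq b$ for some $a\in D$ and for no $a\in E$. □

Thus one indefinite fact may stand for many definite ones, and $E$ lists exceptions.

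A *constraint* is a sentence
$$\forall\bar Y\,(A_1\wedge\dots\wedge A_k\rightarrow B_1\vee\dots\vee B_m).$$
Its atoms use base predicates, $=$ and $\le$, and do not contain $\bot$. Every variable occurs in a base atom $A_i$. (A leading existential block is also allowed in [3]. We omit it, since in a finite world such a constraint is satisfied by a witness outside the world.) For a finite set $\eta$ of constraints, the possible worlds of $\langle\mathcal I,\eta\rangle$ are those of $\mathcal I$ that satisfy $\eta$.

**Definition 2.** A *view* is a safe stratified Datalog program $P$, without $\bot$ or built-in predicates and with derived predicates in its heads, together with a set of derived predicates called *outputs*. It is a *Horn view* if it has no negation. An *output fact* is a definite fact $q$ with an output predicate. We write $W\models q$ if $P$ derives $q$ from $W$. □

We denote the set of base predicates of $P$ by $\sigma$, and the set of constants occurring in $P$ or $q$ by $C_q$. A *minimal world for $q$* is an inclusion-minimal world satisfying $q$.

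## 3 View Updating

**Definition 3.** A *request* is a pair $\mathcal S=(\mathcal S_t,\mathcal S_f)$ of disjoint finite sets of base facts and output facts. A world *satisfies* $\mathcal S$ if it satisfies every member of $\mathcal S_t$ and no member of $\mathcal S_f$. A database $\mathcal J$ *fulfills* $\mathcal S$ if $\langle\mathcal J,\eta\rangle$ has a possible world and all its possible worlds satisfy $\mathcal S$. □

In [3], a request may contain any derived fact, even an indefinite one. This is the special case in which all derived predicates and their projections are outputs.

An *update* inserts facts into, and deletes facts from, $D$ and $E$. It is a *weak repair* if the resulting database fulfills the request. It is *relevant* if its predicates and non-null constants all occur in $\mathcal I$, $\eta$, $P$ or $\mathcal S$. *Repairs* are the weak repairs that minimize change. We do not need the ordering, because a (relevant) repair exists exactly when a (relevant) weak repair does [3, Proposition 2].

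Of the *constrained* repairs of [3] we need only two properties. They are relevant, and the empty update is a constrained repair whenever it is a weak repair.

For a fixed schema, view $P$ and set $\eta$, we study two problems with input $(\mathcal I,\mathcal S)$. Since an update can turn any database into any other, they have simple reformulations.

- $\mathrm{Rep}(P,\eta)$: is there a repair? Equivalently, does some world satisfy $\eta$ and $\mathcal S$?
- $\mathrm{RelRep}(P,\eta)$: is there a relevant repair? Equivalently, does some database over the relevant symbols and $\bot$ fulfill $\mathcal S$?

**Definition 4.** A Horn view is *bounded* if it derives the same output facts, on every world, as some Horn program whose rule bodies contain only base atoms. It is *flat* if that program can be chosen so that, in each rule, every variable absent from the head occurs only once. □

Rules containing constants foreign to $P$ are redundant in such a program, so we assume there are none. Every acyclic Horn view is bounded. In Example 1, $P_1$ is flat, $P_2$ is bounded but not flat, and $P_3$ is unbounded.

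The next notion describes what a relevant database can say about a world.

**Definition 5.** For a finite set $C$ of integers, the *$C$-shadow* $sh_C(W)$ is obtained from $W$ by replacing every constant outside $C$ with $\bot$. □

**Proposition 1.** *Every world $W$ is a possible world of $\langle sh_C(W),\emptyset\rangle$. If $\mathcal J$ uses only constants from $C\cup\{\bot\}$ and $sh_C(W)=sh_C(W')$, then $W$ is a possible world of $\mathcal J$ if and only if $W'$ is.* □

**Proposition 2.** *Let $P$ be a Horn view.*

1. *$P$ is unbounded if and only if some output fact has arbitrarily large minimal worlds.*
2. *If $P$ is not flat, there are an output fact $q$ and worlds $A,B$ over $\sigma$ with the same $C_q$-shadow such that $A\models q$ and $B\not\models q$.* □

## 4 Minimal Worlds

Datalog$^{\ne}$ consists of Horn programs whose bodies may contain inequalities. Constants are allowed. These programs are monotone under the addition of facts. LFP is first-order logic with least fixed points and unrestricted negation.

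Given $q$, we regard a world $A$ over $\sigma$ as a structure whose universe consists of the constants of $A$ and the named elements $C_q\cup\{1,2\}$.

**Theorem 1.** *Let $q$ be an output fact of a Horn view. For every LFP formula $\chi(\bar x)$ over $\sigma$, some Datalog$^{\ne}$ program computes the relation defined by $\chi$ on every minimal world for $q$.* □

LFP can compare the rounds in which a program derives its facts. Theorem 1 therefore turns every large minimal world into a long clock.

Fix a deterministic counter machine $M$ whose set of halting inputs is complete among the recursively enumerable (r.e.) sets. Encode an input $e\ge0$ by
$$F_e=\{next(i,i+1)\mid 1\le i\le e\}\cup\{final(e+1)\}.$$

**Proposition 3.** *Suppose that an output fact $q$ of a Horn view has arbitrarily large minimal worlds. There is a Datalog$^{\ne}$ program $Q$ with goal $fail$ such that, for every $e$ and for worlds $A$ over $\sigma$:*

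1. *if $M$ does not halt on $e$ and $A\models q$, then $Q$ derives $fail$ from $A\cup F_e$;*
2. *if $M$ halts on $e$ and $A$ is a sufficiently large minimal world for $q$, then it does not;*
3. *if $A\not\models q$, then it does not.* □

One consequence involves no nulls, order or additional base predicates.

**Theorem 2.** *Fix a Horn view $P$ with one output $p$. Consider the problem of deciding whether a given Datalog$^{\ne}$ query over $\sigma$ contains $p$ on every world. This problem is decidable if and only if $P$ is bounded.* □

Inequality cannot be dropped from this statement.

**Proposition 4.** *There is an unbounded Horn view whose containment in a given Datalog query, without inequality or constants, is decidable.* □

## 5 Complexity

We can now state the classification. The constraint sets in its lower bounds depend on the view and use base predicates outside $\sigma$. Completeness refers to polynomial-time reductions in the first two rows and to computable many-one reductions in the third.

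**Theorem 3.** *Let $P$ be any Horn view. For every $\eta$, the two problems belong to the classes shown below. For each entry in the row of $P$, there is a fixed $\eta$ for which the problem is complete for that class.*

| View $P$ | $\mathrm{Rep}(P,\eta)$ | $\mathrm{RelRep}(P,\eta)$ |
|---|---|---|
| flat | NP | NP |
| bounded, not flat | NP | $\Sigma_2^P$ |
| unbounded | r.e. | co-r.e. |

*If $P$ is unbounded, a fixed $\eta$ also makes it undecidable whether a constrained repair exists, and whether an output fact is false in all possible worlds of a given database.* □

Thus the extension to recursive views anticipated in [3] fails for every unbounded view.

The first row has a semantic explanation: flat views are exactly those for which the null value always replaces the invention of constants.

**Theorem 4.** *A Horn view is flat if and only if, for all $\eta$, $\mathcal I$ and $\mathcal S$, the existence of a repair implies the existence of a relevant repair.* □

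By Theorem 3, the worst case for a Horn view is either within $\Sigma_2^P$ or as hard as the halting problem. Stratified views have no such gap, even without recursion.

**Theorem 5.** *For every r.e. set $L$, there is a non-recursive view $P$ with negation, whose only output is a $0$-ary predicate $p$, such that*

1. *$\mathrm{Rep}(P,\eta)$ is Turing reducible to $L$ for every $\eta$, uniformly in $\eta$;*
2. *$L$ is many-one reducible to $\mathrm{Rep}(P,\eta)$ for some fixed $\eta$.*

*If $L$ is infinite, then $p$ has arbitrarily large minimal worlds.* □

Taking $L$ infinite and decidable gives a view with arbitrarily large minimal worlds for which repair existence is nevertheless decidable under all constraints. Taking $L$ of intermediate degree gives a view for which it can be undecidable but is never as hard as the halting problem.

## 6 Discussion and conclusion

Two properties of a Horn view determine the worst-case cost of updating it. A join on a hidden variable lets the view distinguish worlds that no relevant database can separate. Essential recursion lets the constraints carry out arbitrary computations.

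The closest earlier work is [3]. The NP and $\Sigma_2^P$ upper bounds in the second row of Theorem 3 are essentially theirs, as is the idea of encoding universally quantified choices with unnamed elements. Their hardness results concern specially built views. Their later work on abduction [4] treats recursion and negation for explanations without nulls. Comer and Tannen [7] show that, without nulls or constraints, a smallest repair inserting one answer into a semi-positive Datalog view can be found with polynomial data complexity. That unmarked nulls handle joins badly goes back to Imieliński and Lipski [12]. Classifying one component of a problem by the worst case over another follows the approach of Lutz and Wolter [16] to ontologies.

Datalog containment is undecidable in general [18], and so is satisfiability under sufficiently expressive constraints [15]. Containment in a non-recursive program is decidable [5]. Theorem 2 determines the outcome for each fixed contained query. It is analogous to Hopcroft's theorem [11] on containment of a fixed context-free language, and it complements the characterization of bounded queries as the first-order ones by Ajtai and Gurevich [2]. Since boundedness is undecidable [8], no algorithm finds the row of an arbitrary view in Theorem 3.

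Theorem 5 recalls Hanf's finitely axiomatizable theories of every r.e. degree [10]. Its proof uses a Ramsey argument of Kolaitis and Vardi [14].

Several questions remain. Proposition 4 shows that the boundary moves when inequality is removed, and we do not know where it then lies. We also have no classification for constraints confined to the predicates of the view. Finally, we have not addressed the exact complexity of constrained repairs for bounded views.

## Appendix

**Proof of Proposition 1.** The first claim is immediate from Definition 1. For the second, let $\mathcal J=\langle D,E\rangle$, let $b$ be a definite fact, and let $b'$ be its shadow. For a fact $a$ over $C\cup\{\bot\}$, we have $a\preceq b$ exactly when $a\preceq b'$. Moreover, $b\in D$ exactly when $b'$ is a definite member of $D$. Hence both conditions of Definition 1 depend only on the shadow. □

**Proof of Proposition 2.** Suppose $A\models q$. Let $rule(q,A)$ be the rule $q\leftarrow A$, with the constants not occurring in $P$ replaced by distinct variables. It is safe, since every constant of $q$ occurs in $P$ or $A$. It derives only facts that $P$ derives, because Horn derivations are preserved by maps fixing the constants of $P$. Note also that there are finitely many output facts up to renaming constants outside $P$.

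(1) If $P$ is bounded, a minimal world is no larger than the longest body in the equivalent program. Conversely, suppose that the minimal worlds of each output fact have bounded size. The rules $rule(q,A)$, for minimal $A$, are then finitely many up to renaming. They derive all output facts, since every world satisfying $q$ contains a minimal one.

(2) For a $C_q$-shadow $\tau$ over $\sigma$, obtain $\tau^\circ$ by replacing each occurrence of $\bot$ with a different new constant. Then $sh_{C_q}(\tau^\circ)=\tau$. The rules $rule(q,\tau^\circ)$ with $\tau^\circ\models q$ are finitely many up to renaming, and their non-head variables occur once.

Suppose there is no pair $A,B$ as claimed. If a world $W$ over $\sigma$ satisfies $q$ and has shadow $\tau$, then $\tau^\circ\models q$, and $rule(q,\tau^\circ)$ derives $q$ from $W$. So $P$ is flat. □

### Minimal worlds

**Proof of Theorem 1.** We use Immerman's normal form [13]. On finite structures with two distinct named elements, every LFP formula $\chi(\bar x)$ is equivalent to $\exists\bar y\,R^\infty(\bar x,\bar y)$, where $R^\infty$ is the least fixed point of one first-order formula $\varphi(R,\bar x,\bar y)$ positive in $R$. Put $\varphi$ in negation normal form. The universe is Datalog-definable, and we use it to make all rules safe.

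Let $A$ be minimal for $q$. Suppose that some predicates define, for each tuple $\bar x$, a subset $A_{\bar x}\subseteq A$. Make a copy of $P$ that carries $\bar x$ unchanged as additional arguments and reads its base facts from $A_{\bar x}$. By minimality,

$$\text{the copy derives } q \text{ with parameter } \bar x\iff A_{\bar x}=A.\tag{$*$}$$

We now define a predicate $[\psi]$ for each subformula $\psi$ of $\varphi$, treating $R$ as given. Positive atoms, equalities, inequalities, $\wedge$, $\vee$ and $\exists$ have the usual rules. Two cases remain.

- For $\neg r(\bar x)$ with $r\in\sigma$, apply $(*)$ to $A_{\bar x}=A\setminus\{r(\bar x)\}$. This set is definable with inequalities, and it equals $A$ exactly when $r(\bar x)\notin A$.
- For $\forall z\,\psi(\bar x,z)$, let $A_{\bar x}$ consist of the facts $r(y_1,\ldots,y_k)\in A$ such that $[\psi](\bar x,y_i)$ holds for all $i$. Apply $(*)$, and also require $[\psi](\bar x,c)$ for each named element $c$. Every element is named or occurs in a fact, so this expresses the quantifier.

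By induction, for every fixed value of $R$, the least model of these rules gives each $[\psi]$ its correct value.

Add the rule $R(\bar x,\bar y)\leftarrow[\varphi](\bar x,\bar y)$, and let $R'$ be the value of $R$ in the least model of the whole program. That model contains the values computed from $R'$. Hence $\varphi(R')\subseteq R'$, and so $R^\infty\subseteq R'$. Conversely, $R^\infty$ together with the values computed from it is a model, so $R'\subseteq R^\infty$. A final rule projects out $\bar y$. The program does not depend on $A$. □

**Proof of Proposition 3.** Let $\ell(A)$ be the number of rounds in which the bottom-up evaluation of $P$ on $A$ produces new facts. If $b$ bounds the length of rule bodies, then $q$ has a derivation using at most $b^{\ell(A)}$ base facts. So minimal worlds satisfy $|A|\le b^{\ell(A)}$, and $\ell(A)$ tends to infinity with their size.

Code all derived facts as tuples of one relation $s$, using $1$ and $2$ for tags and padding. The *time* of a tuple in $s$ is the round in which it appears, numbered from $0$ to $\ell(A)-1$. The relation "has an earlier time than" is definable in inflationary fixed-point logic: during the evaluation, collect the pairs with $s(\bar t)\wedge\neg s(\bar t')$, and finally restrict to $s$. That logic equals LFP on finite structures [9].

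Hence LFP defines the relations $Zero$ (time $0$), $Succ$ (consecutive times) and $Last$ (time $\ell(A)-1$). The program $Q$ contains $P$, the programs that Theorem 1 gives for these relations, and the rules

$$
\begin{aligned}
load(1,\bar t)&\leftarrow Zero(\bar t)\\
load(y,\bar t')&\leftarrow load(x,\bar t),\ next(x,y),\ Succ(\bar t,\bar t')\\
conf_0(\bar t;\bar t,\bar z,\ldots,\bar z)&\leftarrow load(x,\bar t),\ final(x),\ Zero(\bar z).
\end{aligned}
$$

The atom $conf_i(\bar t;\bar c_1,\ldots,\bar c_k)$ says that at the time of $\bar t$ the machine is in state $i$, and its counters hold the times of $\bar c_1,\ldots,\bar c_k$. State $0$ is initial.

Each transition of $M$ gives a rule that advances $\bar t$ by $Succ$. It increments a counter by $Succ(\bar c,\bar c')$, decrements a positive counter by $Succ(\bar c',\bar c)$, or tests it by $Zero(\bar c)$. The halting state has no transition. Finally, for all states $i$, we add

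$$fail\leftarrow q,\ load(x,\bar t),\ Last(\bar t)\qquad\quad fail\leftarrow q,\ conf_i(\bar t;\ldots),\ Last(\bar t).$$

Let $A$ be minimal, and let $T\le\infty$ be the running time of $M$ on $e$. Loading occupies the available times among $0,\ldots,e$. By induction on $j$, whenever $j\le T$ and $e+j<\ell(A)$, the atoms at time $e+j$ describe exactly the configuration after $j$ steps. No counter overflows, since none exceeds the current time. Thus $fail$ is derived exactly when $\ell(A)-1\le e+T$.

This proves (2), and it proves (1) for minimal worlds. Monotonicity gives (1) in general. The atom $q$ in the last rules gives (3). □

**Proof of Theorem 2.** Suppose $P$ is bounded. By monotonicity, it suffices to test the given query on the ground instances of the rule bodies of the program in Definition 4. There are finitely many of them, up to renaming constants that occur in neither program.

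Suppose $P$ is unbounded, and take $q=p(\bar a)$ from Proposition 2(1). Extend $Q$ with the facts $F_e$, the rule $ans(\bar a)\leftarrow fail$, and the rules $ans(\bar x)\leftarrow p(\bar x),\,x_i\ne a_i$ for each $i$. By Proposition 3, $ans$ contains $p$ exactly when $M$ does not halt on $e$. □

**Proof of Proposition 4.** Consider the view
$$p(X,X)\leftarrow r(X,X);\qquad p(X,Z)\leftarrow p(X,Y),r(Y,Z),r(Z,Y),r(Z,Z).$$
Its expansions (unfoldings into conjunctive queries) are the reflexive symmetric paths of all lengths $n$, with the two ends as output. It is unbounded.

A Datalog query over $r$ contains $p$ exactly when, for every $n$, one of its expansions maps homomorphically to the path of length $n$, sending the output variables $x,y$ to the ends. Such a map exists exactly when the undirected distance $d(x,y)$ in the expansion is at least $n$. For sufficiency, send $z$ to position $\min(d(x,z),n)$. So containment holds exactly when $d(x,y)$ has no finite bound over the expansions.

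Expansions are coded by a regular set of finite proof trees, in which identity of variables is definable in monadic second-order logic (cf. [5]). Thus "the atoms at some set of at most $N$ nodes connect $x$ to $y$" is a formula of cost monadic logic. The least such $N$ is within a constant factor of $d(x,y)$, and is infinite when the distance is. It is decidable whether the least $N$ satisfying a cost monadic formula is bounded over a regular set of finite trees [6]. □

### Complexity results

The lower bounds need relations that shadows cannot reveal. We first construct them.

Any universal sentence can be imposed through constraints. Add a unary predicate $dom$, require it to contain all arguments of all facts, relativize the quantifiers to $dom$, and convert to conjunctive normal form. We do this tacitly.

A *frame* uses new base predicates: $dom$, a unary $top$, a binary $key$, some *input* predicates and some *hidden* predicates. Its constraints say that $top$ and $key$ contain at most one tuple each, and that if $top(n)$ and $key(u,v)$ hold, then

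1. $u\ne v$ and $u,v>n$;
2. all arguments of input facts are at most $n$;
3. the first argument of every hidden fact is $u$ or $v$;
4. $h(v,\bar x)$ holds for every hidden $h$ and every $\bar x$ over $dom$.

Let $F$ be a set of input facts over $[n]$. The request $\mathcal S(n,F)$ makes $top(n)$, $key(\bot,\bot)$, $dom(1),\ldots,dom(n)$ and $F$ true, and makes all other input facts over $[n]$ false. A world satisfying this request and the frame constraints is *framed*. Its input facts are exactly $F$.

All framed worlds have the same $[n]$-shadow on the frame predicates. In particular, by (3) and (4), a hidden $h$ contributes precisely the facts $h(\bot,\bar x)$ with $\bar x$ over $[n]\cup\{\bot\}$. Yet the *hidden relation* $H=\{\bar x\mid h(u,\bar x)\}$ can be any relation on $dom$.

Further constraints are understood under the premise $top(n)\wedge key(u,v)$, so they can refer to $n$ and to hidden relations. We always choose $n$ at least as large as the constants of $P$, $q$ and $\eta$. The relevant non-null constants will then be exactly $[n]$.

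**Lemma 1.** *If a Horn view $P$ is not flat, there is an $\eta$ such that $\mathrm{RelRep}(P,\eta)$ is $\Sigma_2^P$-hard, even on instances that have a repair.*

*Proof.* Take $q,A,B$ from Proposition 2(2). Let $d_1,\ldots,d_m$ be the constants of $A\cup B$ outside $C_q$. Write $A[\bar z]$ and $B[\bar z]$ for the results of replacing them with $z_1,\ldots,z_m$.

We reduce from the truth of $\exists X\forall Y\varphi$, with $\varphi$ in 3-DNF. Number the variables by elements of $[n]$. The input $F$ contains $ex(x)$ for $x\in X$, and $term_s(x,y,z)$ for each term on the variables $x,y,z$ with sign pattern $s$.

We use a unary hidden relation $Val$, a $0$-ary hidden relation $Flag$, and two ordinary base predicates, $choice$ and $g$. Besides the frame constraints, $\eta$ says:

- $choice(x)$ implies $x\le n$, and $ex(x)$ implies $Val(x)\leftrightarrow choice(x)$;
- if $term_s(x,y,z)$ holds and $Val$ makes that term true, then $Flag$ holds;
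- $g$ has at most one tuple $\bar z$, and its $m$ components are distinct and greater than $n$;
- if $g(\bar z)$ holds, then the $\sigma$-facts are exactly $A[\bar z]$ when $Flag$ holds, and exactly $B[\bar z]$ otherwise.

These conditions are universal and independent of $\varphi$. Let $\mathcal I=\langle\emptyset,\emptyset\rangle$. Let $\mathcal S$ extend $\mathcal S(n,F)$ by requesting that $g(\bot,\ldots,\bot)$ and $q$ be true.

For any assignment $\alpha$ to $X$, setting $choice$ and $Val$ according to $\alpha$ and making $Flag$ true gives a world $W_\alpha$ satisfying $\eta$ and $\mathcal S$. So a repair always exists.

($\Rightarrow$) Suppose $\forall Y\varphi$ holds under $\alpha$, and let $\mathcal J=\langle sh_{[n]}(W_\alpha),\emptyset\rangle$. Then $W_\alpha$ is a possible world of $\langle\mathcal J,\eta\rangle$. Every possible world is framed and has a $g$-tuple. Its $choice$ relation encodes $\alpha$, because the $choice$ facts of $\mathcal J$ are definite. Hence $Val$ satisfies some term, $Flag$ holds, and the $\sigma$-facts form a copy of $A$. So $q$ holds, and $\mathcal J$ fulfills $\mathcal S$.

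($\Leftarrow$) Suppose a relevant database $\mathcal J$ fulfills $\mathcal S$. Take a possible world $W$ and read $\alpha$ from its $choice$ relation. Assume that some assignment $\beta$ to $Y$ falsifies $\varphi$ under $\alpha$. In $W$, set $Val$ according to $\alpha\cup\beta$, make $Flag$ false, and replace the $\sigma$-facts with $B[\bar z]$. The result satisfies $\eta$ and has the same $[n]$-shadow as $W$. By Proposition 1 it is a possible world of $\mathcal J$. But $q$ is false in it, a contradiction. □

**Lemma 2.** *If a Horn view $P$ is unbounded, there is an $\eta$ for which $\mathrm{Rep}(P,\eta)$ is r.e.-hard. For the same $\eta$, the following are co-r.e.-hard: $\mathrm{RelRep}(P,\eta)$, the existence of a constrained repair, and the falsity of an output fact in all possible worlds.*

*Proof.* Take $q$ from Proposition 2(1) and $Q$ from Proposition 3. There are finitely many $C_q$-shadows over $\sigma$, so some $\tau$ is the shadow of arbitrarily large minimal worlds.

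Use a frame with input predicates $next$ and $final$, and with a hidden relation for each derived predicate of $Q$. For each $a\in\tau$ with $j\ge1$ nulls, add a $j$-ary base predicate $w_a$, and let $a[\bar z]$ be $a$ with its nulls replaced by $\bar z$. The remaining constraints say:

- the hidden relations are closed under the rules of $Q$, and $fail$ is false;
- every $\sigma$-fact arises from a member of $\tau$ by replacing its nulls with integers greater than $n$;
- $w_a(\bar z)$ implies that $a[\bar z]$ holds and that all components of $\bar z$ exceed $n$.

Given $e$, choose $n\ge e+1$. Let $\mathcal S_e$ extend $\mathcal S(n,F_e)$ by requesting the definite members of $\tau$ and all facts $w_a(\bot,\ldots,\bot)$. Call a world *good* if it satisfies $\eta$ and $\mathcal S_e$.

The $\sigma$-part of a good world has $[n]$-shadow exactly $\tau$. Consequently, all good worlds have the same $[n]$-shadow $D_e$, which is computable from $e$.

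Let $A$ be a world over $\sigma$ with $C_q$-shadow $\tau$ whose constants outside $C_q$ exceed $n$. If $Q$ does not derive $fail$ from $A\cup F_e$, then $A$ extends to a good world: interpret the hidden relations by the least model of $Q$. This has two consequences.

(i) *Some good world falsifies $q$.* Take a minimal world with shadow $\tau$ and more than $|\tau|$ facts, and move its constants outside $C_q$ above $n$. Keep one fact for each member of $\tau$. This proper subset falsifies $q$, so Proposition 3(3) applies.

(ii) *Some good world satisfies $q$ if and only if $M$ halts on $e$.* If $M$ halts, apply Proposition 3(2) to a large minimal world with shadow $\tau$, renamed in the same way. Conversely, the hidden relations of a good world contain the least model of $Q$, so $Q$ does not derive $fail$. If the world satisfies $q$, then $M$ halts by Proposition 3(1).

Let $\mathcal I_e=\langle D_e,\emptyset\rangle$. The possible worlds of $\langle\mathcal I_e,\eta\rangle$ are exactly the good worlds. One inclusion is Proposition 1. For the other, $D_e$ contains every fact that $\mathcal S_e$ requests to be true, and its input facts are exactly $F_e$.

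By (ii), the request "$\mathcal S_e$, and $q$ true" has a repair exactly when $M$ halts on $e$. Likewise, $q$ is false in all possible worlds of $\langle\mathcal I_e,\eta\rangle$ exactly when $M$ does not halt.

Now consider the request "$\mathcal S_e$, and $q$ false". If $M$ does not halt, then by (i) and (ii) the empty update of $\mathcal I_e$ is a weak repair. It is therefore a relevant and constrained repair.

If $M$ halts, suppose that a relevant database fulfills the request. It has a good possible world, so by Proposition 1 all good worlds are possible for it. By (ii), one of them satisfies $q$, a contradiction. □

**Proof of Theorem 4.** If $P$ is not flat, apply the reduction of Lemma 1 to a false formula.

Let $P$ be flat, and let $W$ satisfy $\eta$ and $\mathcal S$. We may assume that $W$ uses only relevant predicates. Let $C$ be the set of relevant integers, and let $T$ be the set of base facts over the relevant predicates and $C\cup\{\bot\}$. Put
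$$D=sh_C(W),\qquad E=\{a\in T\mid W\not\models a\}.$$
Then $W$ is a possible world of $\langle D,E\rangle$.

Every possible world $W'$ agrees with $W$ on each $a\in T$. If $W\models a$, then $a\preceq d$ for some $d\in D$, so $W'\models a$. If $W\not\models a$, then $a\in E$. A fact $b\in W'$ with $a\preceq b$ would then have to lie in $D$, and hence in $W$, which is impossible.

By flatness, each output fact in $\mathcal S$ is equivalent to a disjunction of conjunctions of members of $T$. To see this, instantiate the head variables of each matching rule and replace its other variables with $\bot$. Thus $W'$ satisfies $\mathcal S$, and $\langle D,E\rangle$ fulfills it. □

**Proof of Theorem 3.** (Membership) We use small worlds, as in [3]. Let $K$ be a set of integers containing those of $\eta$. Restricting a world to its facts over $K$ preserves $\eta$, since every variable of a constraint occurs in a base atom of the antecedent. By monotonicity, false facts stay false.

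A true base fact stays true if we retain one witness. A true output fact stays true if we retain a minimal world for it, which has constant size when $P$ is bounded. Retained integers larger than all those in the problem can be renumbered consecutively, preserving order.

It follows that the existence of a possible world of $\langle\mathcal J,\eta\rangle$ is in NP: retain one witness for each member of the first component of $\mathcal J$. For bounded $P$, the existence of a possible world violating $\mathcal S$ is in NP in the same way. So is $\mathrm{Rep}(P,\eta)$, where we retain witnesses for $\mathcal S_t$.

Relevant databases have polynomial size, so $\mathrm{RelRep}(P,\eta)\in\Sigma_2^P$ for bounded $P$. For flat $P$, the two problems coincide by Theorem 4.

For arbitrary $P$, enumerating worlds shows that $\mathrm{Rep}(P,\eta)$ is r.e. Fulfillment is co-r.e., since consistency is decidable and violating worlds can be enumerated. There are finitely many relevant databases, so $\mathrm{RelRep}(P,\eta)$ is co-r.e.

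(Hardness) For NP-hardness, use a unary base predicate $val$ and a ternary base predicate $cl_s$ for each sign pattern $s$. The constraints say that $val$ satisfies every clause recorded by a $cl_s$-fact. A request for the facts describing a 3-CNF formula has a repair exactly when the formula is satisfiable. This works for every view. The remaining claims are Lemmas 1 and 2. □

### Views with negation

All structures below are finite. The first lemma is essentially due to Kolaitis and Vardi [14].

**Lemma 3.** *Given finite relational vocabularies $\mu\subseteq\mu'$ and a universal $\mu'$-sentence $\theta$, it is decidable whether every $\mu$-structure has an expansion satisfying $\theta$.*

*Proof.* Let $k$ bound the arities and the number of variables. We claim that the property holds exactly when the new relations have quantifier-free definitions, in terms of $\mu$ and a linear order, that make $\theta$ true on all ordered $\mu$-structures. This is decidable: there are finitely many inequivalent definitions, and only structures with at most $k$ elements need testing.

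Sufficiency is clear. For necessity we use the structural Ramsey theorem [1, 17]. For ordered $\mu$-structures $H,G$ and any number of colors, there is an ordered $G'$ such that every coloring of the copies of $H$ in $G'$ is constant within some copy of $G$.

Let $G$ contain all ordered structures $H$ with at most $k$ elements. Apply the theorem successively for all these $H$, and expand the resulting structure to a model of $\theta$. Color each copy of each $H$ by the expansion induced on it. In some copy of $G$, the new relations on a tuple then depend only on its ordered $\mu$-type. This gives the definitions. They satisfy $\theta$ on every $H$, and hence everywhere. □

Our view has base predicates $pt$ and $set$ (unary), $edge$ (binary) and $in$ (ternary). A structure is *full* if its points and sets are disjoint and
$$s\mapsto\{(x,y)\in pt^2\mid in(s,x,y)\}$$
is a bijection from its sets onto the binary relations on its points. Fullness is first-order: the map is injective, and its range contains the empty relation and is closed under adding a pair.

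The *graph* of a structure is the digraph that $edge$ induces on the points, with isolated points removed. The *padding* is the number of isolated points.

**Lemma 4.** *Given a relational $\exists^*\forall^*$ sentence $\varphi$, possibly with equality and further predicates, one can compute either*

- *(a) a digraph $G$ such that $\varphi$ has full models with graph $G$ and arbitrarily large padding, or*
- *(b) a number $N$ such that every full model of $\varphi$ has padding less than $N$.*

*Proof.* Let $\varphi=\exists x_1\ldots x_c\forall\bar y\,\chi$, with $c\ge1$. A *kernel* is a structure $Z$ with at most $c+c^2$ elements and marked values for $x_1,\ldots,x_c$, in which points and sets are disjoint and distinct sets represent distinct relations on the points.

Every full model contains a kernel. Take the witnesses and, for any two distinct sets among them, a pair of points on which they differ. Every induced substructure containing this kernel satisfies $\varphi$.

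In particular, we may retain the kernel, any further points, and one set for each relation on the retained points, preferring the sets of the kernel. This gives another full model. So if some full model has padding at least $N$, one of computably bounded size does. Hence (b) can be tested for each $N$.

An *extension* of a kernel $Z$ specifies finitely many new points and new sets, and assigns to each new set a relation on all points, old and new. A *realization* is a structure on the old and new elements that induces $Z$, agrees with this specification, leaves the new points isolated, and satisfies $\forall\bar y\,\chi$ for the marked values. Call $Z$ *free* if every extension has a realization.

Freeness is decidable. Filling some argument positions of a predicate with elements of $Z$ gives a predicate on the new elements, and there are finitely many of these. An extension is described by an arbitrary structure whose vocabulary $\mu$ consists of a predicate distinguishing sets from points and the predicates obtained from $in$ with a new first argument. Ill-sorted tuples are ignored. Realizations are described by expansions, with fresh copies of all the predicates, that satisfy a computable universal sentence. So Lemma 3 applies.

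Suppose $Z$ is free. Extend it by any number of new points and one new set for every relation on the points. In a realization, delete the new sets that duplicate old ones. The result is a full model with the same graph as $Z$, so (a) holds.

Suppose that no $N$ satisfies (b). Then one kernel $Z$ occurs in full models with arbitrarily large padding. Given an extension of $Z$, choose its new points among the isolated points outside $Z$ in such a model. If the padding is large enough, each relation on the old and chosen points is the restriction of as many sets as we wish. So we can also choose distinct new sets outside $Z$ with the prescribed restrictions. The induced substructure is a realization, and $Z$ is free.

The algorithm therefore tests all kernels for freeness and, if none is free, searches for $N$. □

We record one consequence.

$(\dagger)$ *Given $\varphi$, $G$ and $t$, it is decidable whether $\varphi$ has a full model with graph $G$ and more than $t$ points.*

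Indeed, having graph $G$ is an $\exists^*\forall^*$ property. Conjoin it with $\varphi$ and apply Lemma 4. In case (a) the answer is yes. In case (b) a bounded search suffices, since elements other than points, sets and witnesses can be discarded.

**Proof of Theorem 5.** Enumerate the relational $\exists^*\forall^*$ sentences as $\varphi_0,\varphi_1,\ldots$, and let $O_i$ be the directed cycle of length $i+2$. We construct finite sets $K_e$ of even numbers, starting with $K_0=\emptyset$.

At stage $e$, let $H_e$ be the disjoint union of the cycles $O_i$ for $i\in K_e\cup\{2e+1\}$. Apply Lemma 4 to
$$\varphi_e\ \wedge\ \text{“the graph has a subgraph }O_i\text{ for each }i\in K_e\cup\{2e\}\text{”}.$$
In case (a), call the resulting digraph $G_e$ and put $K_{e+1}=K_e$. In case (b), call the resulting number $N_e$ and put $K_{e+1}=K_e\cup\{2e\}$. This construction is computable and does not depend on $L$.

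Take a Turing machine that prints the adjacency matrix of every $G_e$ that is defined, and of every $H_e$ with $e\in L$. It delays its output, so that a graph $G$ from stage $j$ is not printed before step $|G|+N_e$ for any $e<j$ for which $N_e$ is defined. Here $|G|$ is the number of vertices.

Let $\psi$ say that the structure is full and that its graph is isomorphic to one printed in fewer than $|pt|$ steps. This is first-order. In a full structure we can quantify over binary relations on the points. These suffice to describe a linear order, a $|pt|\times|pt|$ table of the run, and the maps sending the cells of a printed matrix to their row and column vertices. All quantifiers range over points and sets. So the standard translation gives a safe non-recursive program $P$ with negation whose output $p$ expresses $\psi$.

(Upper bound) A set $\eta$ and the base facts of a request translate into an $\exists^*\forall^*$ sentence. Let $n$ be the largest integer mentioned. Name $1,\ldots,n$ by existential variables, and axiomatize $\le$ as a linear order having them as its first $n$ elements. Positive base requests are existential, and negative ones are universal. The finite models of this sentence correspond to the worlds satisfying $\eta$ and the base requests. It therefore suffices to decide, with oracle $L$, the satisfiability of $\varphi_e\wedge\neg\psi$ and of $\varphi_e\wedge\psi$.

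For the first, let $\varphi_e$ have $c$ existential variables. A full structure with $m$ points has $m+2^{m^2}$ points and sets in total. Choose $s\ge c$ not of this form. In a model of $\varphi_e\wedge\neg\psi$, discard all elements other than points, sets and witnesses. If more than $s$ points and sets remain, reduce their number to exactly $s$, keeping the witnesses. The result is still a model, and it has at most $s+c$ elements.

For the second, inspect stage $e$. In case (a), $G_e$ is eventually printed, so a model with sufficient padding satisfies $\varphi_e\wedge\psi$.

In case (b), every graph from a later stage contains $O_i$ for all $i\in K_e\cup\{2e\}$. A structure that satisfies $\psi$ because such a graph was printed has padding at least $N_e$, owing to the delay. It therefore falsifies $\varphi_e$. Only the finitely many graphs from stages up to $e$ remain. The oracle tells us which of them are printed, running the machine tells us when, and $(\dagger)$ settles each one.

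(Lower bound) A printed graph can be a subgraph of $H_e$ only if it is $H_e$, printed because $e\in L$. Indeed, $H_j$ contains $O_{2j+1}$, which occurs in $H_e$ only for $j=e$. And $G_j$ contains $O_{2j}$, while $2j$ belongs to no $K_i$ when $G_j$ is defined.

Let $\eta$ say that $top(z)\wedge edge(x,y)$ implies $x\le z$ and $y\le z$. Given $e$, place $H_e$ on the vertex set $[n]$. Request that $p$, $top(n)$, $pt(1),\ldots,pt(n)$ and the edges of $H_e$ be true, and that all other edges over $[n]$ be false.

A world satisfying $\eta$ and this request has graph $H_e$, so $e\in L$. Conversely, if $e\in L$, a full structure with graph $H_e$ and sufficient padding gives such a world.

Finally, for $e\in L$, any subworld of this world that satisfies $p$ has as its graph a printed subgraph of $H_e$, and hence $H_e$ itself. So if $L$ is infinite, $p$ has arbitrarily large minimal worlds. □
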